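\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\title{Level--Rank Tradeoffs and a Euclidean-Ball Matroid\\ for Edge-Coverage Moment Lifts}
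\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Rezazadeh proved that a point of covariance rank $d$ in a semidefinite lift of matroid edge coverage rounds to a basis with a fraction $3/4+1/(4d)$ of its value. We study how far stronger lifts can raise this factor. If any $t\le d$ elements can be conditioned on, the worst-case factor is exactly $3/4+t/(4d)$. At level $t\le d$ of the Lasserre hierarchy, it lies between $3/4+h_t^2/(4(d+1+2h_t^2))$ and $3/4+h_t^2/(4d)$, where $h_t$ is the largest zero of the Hermite polynomial $\He_{t+1}$. This determines the gain over $3/4$, including its leading constant, whenever $t=o(d)$. The first Lasserre level gives no improvement at all. The Lasserre examples rest on a rationally representable matroid whose independent sets, under suitable weights, approximate the part of a Euclidean ball inside the unit cube. All bounds persist after adding every pair-exclusion inequality and every valid inequality on a bounded number of elements. This settles the worst-case ratio of the strengthened lift considered by Rezazadeh. The results compare relaxations with the integral optimum and make no claim about running time.
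\end{abstract}

\section{Introduction and scope}
In matroid edge coverage, the vertices of an edge-weighted graph form the ground set of a matroid. The task is to find an independent set touching as much edge weight as possible. Linear programming and pipage rounding recover three quarters of the optimum $\OPT$~\cite{AS04,CCPV11,HS23}.

Rezazadeh~\cite{Rez26a} refined this factor for a semidefinite lift with singleton variables $x$ and pair variables $Y$. If a feasible point has value $U$ and its covariance matrix $Y-xx^\top$ has rank $d\ge1$, then
\begin{equation}\label{eq:source}
 \OPT\ge\left(\frac34+\frac1{4d}\right)U .
\end{equation}
An example on $4d$ elements attains equality. However, that example is fragile: a single pair-exclusion inequality closes its gap. The ratio of the lift with these inequalities was left undetermined.

We ask how much of \eqref{eq:source} is forced by the covariance rank, and how much comes from the weakness of that lift. We consider three strengthenings: conditioning on several elements, the Lasserre hierarchy, and additional valid inequalities.

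\subsection{The two tradeoffs and their limits}
Let $\alpha_t(d)$ be the infimum of $\OPT/U$ over points of covariance rank $d$ that permit conditioning on any $t$ elements. Let $\beta_t(d)$ be the corresponding infimum for level $t$ of the Lasserre hierarchy, applied to the full base polytope. Section~\ref{sec:def} gives the definitions. In this notation, \cite{Rez26a} determines $\alpha_1(d)$. For all $1\le t\le d$ we prove
\begin{gather}
 \alpha_t(d)=\frac34+\frac{t}{4d},\label{eq:alpha}\\
 \frac34+\frac{h_t^2}{4(d+1+2h_t^2)}\ \le\ \beta_t(d)\ \le\ \frac34+\frac{h_t^2}{4d}.\label{eq:beta}
\end{gather}
Here $h_t$ is the largest zero of $\He_{t+1}$, the monic polynomial of degree $t+1$ orthogonal for the standard Gaussian measure. It satisfies $h_t^2\le4t$ and $h_t^2/t\to4$~\cite{Sze75}. The two gains over $3/4$ in \eqref{eq:beta} therefore differ by a factor of at most $1+9t/d$. Table~\ref{tab:values} lists the resulting constants.

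\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lccccc@{}}
\toprule
Level $t$ & $1$ & $2$ & $3$ & $4$ & large\\
\midrule
Conditioning & $1$ & $2$ & $3$ & $4$ & $t$\\
Lasserre & $1$ & $3$ & $3+\sqrt6$ & $5+\sqrt{10}$ & $(4-o(1))t$\\
\bottomrule
\end{tabular}
\caption{The optimal constant $c$ in the factor $3/4+(c+o(1))/(4d)$, for fixed $t$ and $d\to\infty$.}
\label{tab:values}
\end{table}

At the first level, $\beta_1(d)=3/4+1/(4d)$ for every $d$. Moreover, \eqref{eq:alpha} and \eqref{eq:beta} remain true when all pair-exclusion inequalities are imposed, together with all valid inequalities on at most $k$ elements, for any prescribed $k$.

The main construction is the example for the upper bound in \eqref{eq:beta}. For our witness, the first Lasserre level already forces the base polytope to contain a Euclidean ball of marginal vectors. Simply relaxing the matroid of~\cite{Rez26a} until it contains this ball creates bases with gain of order $1/\sqrt d$. We instead build a matroid that contains the ball and, after weighting its elements, almost nothing more. Its ground set is exponentially large in $d$.

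\subsection{Relation to earlier methods}
The lifts come from Lov\'asz and Schrijver~\cite{LS91}, Sherali and Adams~\cite{SA90}, and Lasserre~\cite{Las01}; see Laurent~\cite{Lau03} for a comparison. The closest work is~\cite{Rez26a}. From it we take the rank parameter, the use of Gram matrices weighted by the objective, and the witness with one covariance direction per bipartite component. Our example for \eqref{eq:alpha} generalizes its matroid. A companion paper~\cite{Rez26b} parameterizes by the spectrum of the graph instead of the lifted point.

Conditioning as a rounding tool was developed in~\cite{BRS11,GS11}, and Guruswami and Sinop~\cite{GS11} analyzed it through column subset selection. Our loss is an indefinite form in the remaining covariance, so a bound on the remaining variance is not enough. Lemma~\ref{lem:select} supplies the selection rule needed for the exact constant.

Reweighting by squares is a technique of~\cite{BKS14,BKS17}. Squared kernels chosen through extreme zeros of orthogonal polynomials are used by Fang and Fawzi~\cite{FF21} on the sphere and by Slot and Laurent~\cite{SL23} on the cube. We use a Gaussian version of that idea. Their convergence bounds depend on the ambient dimension and involve no matroid constraint. We know of no earlier version of \eqref{eq:beta}, of \eqref{eq:alpha} for $1<t<d$, or of the ball construction.

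Sections~\ref{sec:cond} and~\ref{sec:las} prove the two guarantees. Section~\ref{sec:ball} constructs the matroid, Section~\ref{sec:gap} gives the matching instances, and Section~\ref{sec:cuts} treats the added inequalities.

\section{Definitions and the two lifts}\label{sec:def}
Both lifts are analyzed through random points of the base polytope whose second moments are dominated by $Y$. We fix the notation and then introduce these random points.

\subsection{Coverage and moment pairs}
Let $M$ be a matroid on $V$ with base polytope $B(M)$. Let $(V,H)$ be a loopless graph with edge weights $w_{uv}\ge0$. The weight of the edges meeting $S$ is $f(S)$. The maximum of $f$ over independent sets is $\OPT$, and a basis attains it. Put
\[
 F(z)=\sum_{uv\in H}w_{uv}(z_u+z_v-z_uz_v).
\]
Vector norms are Euclidean and matrix norms are Frobenius. We use the standard rounding guarantee~\cite{CCPV11}, which is proved in this form in~\cite[Lemma 3.1]{Rez26a}.

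\begin{lemma}\label{lem:round}
Every $z\in B(M)$ satisfies $F(z)\le\OPT$.
\end{lemma}

A \emph{moment pair} consists of $x\in B(M)$ and a symmetric matrix $Y$ with $Y_{vv}=x_v$ and $C:=Y-xx^\top\succeq0$. Its \emph{covariance rank} is the rank of $C$. Its value is
\[
 U=\sum_{uv\in H}w_{uv}(x_u+x_v-Y_{uv}).
\]

\subsection{Conditioning and reweighting}
Throughout, $t\ge1$ is an integer.

\begin{definition}[Conditioning lift]
A \emph{split} of $(x,Y)$ is a random vector $\xi\in B(M)$ with $\E\xi=x$ and $\E\xi\xi^\top\preceq Y$. A moment pair belongs to $\cR_t(M)$ if, for every $S\subseteq V$ with $|S|\le t$, it has a split with $\xi_v\in\{0,1\}$ for all $v\in S$.
\end{definition}

Conditional marginals form a split whenever the conditional covariance matrices are positive semidefinite. Thus $\cR_t(M)$ contains the pairs from level $t$ of the Sherali--Adams hierarchy with that semidefinite requirement.

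\begin{definition}[Lasserre lift]
Let $\pE$ be a linear functional on the functions of $X\in\{0,1\}^V$ of degree at most $2t+2$. Require
\[
 \pE1=1,\qquad \pE[p^2]\ge0\quad(\deg p\le t+1),\qquad \pE[p^2\ell]\ge0\quad(\deg p\le t),
\]
where $\ell$ ranges over all affine functions nonnegative on $B(M)$. The set $\cL_t(M)$ consists of the resulting pairs $x=\pE X$, $Y=\pE XX^\top$.
\end{definition}

The number $\alpha_t(d)$ is the infimum of $\OPT/U$ over all instances and all points of $\cR_t(M)$ with covariance rank $d$ and $U>0$. Replacing $\cR_t(M)$ by $\cL_t(M)$ defines $\beta_t(d)$.

In the Lasserre lift, any decomposition of the constant $1$ into low-degree squares produces a split.

\begin{lemma}[Reweighting]\label{lem:reweight}
Let $\pE$ define a point of $\cL_t(M)$. Let $\theta$ be random, and let $p_\theta$ be polynomials of degree at most $t$ with $\E_\theta p_\theta^2=1$ on $\{0,1\}^V$. Put
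\[
 \mu(\theta)=\pE[p_\theta^2],\qquad \xi(\theta)=\pE[p_\theta^2X]/\mu(\theta)\quad\text{when }\mu(\theta)>0.
\]
Then $\mu$ is a probability density with respect to the law of $\theta$. Under this density, $\xi$ is a split.
\end{lemma}
\begin{proof}
We have $\mu\ge0$ and $\E_\theta\mu=1$. The vector $\xi(\theta)$ satisfies every affine inequality valid for $B(M)$, so it lies in $B(M)$. The choices $\ell=X_v$ and $\ell=1-X_v$ show that $\pE[p_\theta^2X]=0$ when $\mu(\theta)=0$. Hence $\E_\theta[\mu\xi]=x$.

For $a\in\R^V$, apply Cauchy--Schwarz for $\pE$ to $p_\theta$ and $p_\theta\ip aX$. This gives $\mu\ip a\xi^2\le\pE[p_\theta^2\ip aX^2]$. The right side is also nonnegative when $\mu=0$, and it averages to $a^\top Ya$.
\end{proof}

We can now place the lift of~\cite{Rez26a} at the bottom of both hierarchies.

\begin{proposition}\label{prop:nest}
We have $\cL_t(M)\subseteq\cR_t(M)\subseteq\cR_1(M)$. The set $\cR_1(M)$ is the lift of~\cite{Rez26a}: it consists of the moment pairs with
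\begin{equation}\label{eq:columns}
 Y_{\cdot v}\in x_vB(M),\qquad x-Y_{\cdot v}\in(1-x_v)B(M)\qquad(v\in V).
\end{equation}
In particular, its points satisfy
\begin{equation}\label{eq:frechet}
 Y_{uv}\ge0,\qquad x_u+x_v-Y_{uv}\le1.
\end{equation}
\end{proposition}
\begin{proof}
For the first inclusion, apply Lemma~\ref{lem:reweight} with $\theta$ uniform in $\{0,1\}^S$ and $p_\theta=2^{|S|/2}\one[X_S=\theta]$. The second inclusion is immediate.

Suppose a split is integral at $v$. Then $Y-\E\xi\xi^\top$ is positive semidefinite with zero $(v,v)$ entry, so its column $v$ vanishes. Thus $Y_{\cdot v}=\E[\xi_v\xi]$ and $x-Y_{\cdot v}=\E[(1-\xi_v)\xi]$, which gives \eqref{eq:columns}.

Conversely, assume \eqref{eq:columns}. If $x_v$ is integral, take $\xi=x$. Otherwise take $Y_{\cdot v}/x_v$ with probability $x_v$ and $(x-Y_{\cdot v})/(1-x_v)$ with the remaining probability. This vector is integral at $v$, has mean $x$, and has covariance $C_{\cdot v}C_{\cdot v}^\top/C_{vv}\preceq C$. Coordinate $u$ of \eqref{eq:columns} gives \eqref{eq:frechet}.
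\end{proof}

\section{The conditioning theorem}\label{sec:cond}
We choose all $t$ elements at once, using only $C$ and the edge weights. Any split that is integral on them then has the required value.

\begin{theorem}\label{thm:cond}
Let $(x,Y)\in\cR_t(M)$ have covariance rank $d\ge t$. Then
\[
 \OPT\ge\left(\frac34+\frac t{4d}\right)U.
\]
\end{theorem}

\subsection{Selection for an indefinite form}
Conditioning may remove covariance in directions other than those of the chosen elements, and this can increase the loss. The next lemma therefore covers every possible remainder $T$.

\begin{lemma}\label{lem:select}
Let $N,P\succeq0$ be $d\times d$ matrices. Suppose $A=N+P$ is positive definite and $A=\sum_va_vg_vg_v^\top$ with $a_v>0$. For $t\le d$, there is a set $S$ of $t$ indices such that
\[
 \tr((N-P)T)\le\left(1-\frac td\right)\tr N
\]
whenever $0\preceq T\preceq I$ and $Tg_v=0$ for all $v\in S$.
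\end{lemma}
\begin{proof}
Put $K=NA^{-1/2}$ and $u_v=A^{-1/2}g_v$. Then $\sum_va_vu_vu_v^\top=I$. Since $N\preceq A$, we have $N^{1/2}A^{-1}N^{1/2}\preceq I$, and hence
\begin{equation}\label{eq:K}
 \|K\|^2=\tr(NA^{-1}N)\le\tr N.
\end{equation}

Choose $S$ greedily. Suppose $j<t$ linearly independent vectors $u_v$ have been chosen. Let $\Pi_j$ be the orthogonal projection onto their span, and put $u_v'=(I-\Pi_j)u_v$. Then
\[
 \sum_va_v\|u'_v\|^2=d-j,\qquad \sum_va_v\|Ku'_v\|^2=\|K(I-\Pi_j)\|^2.
\]
So some $v$ with $u'_v\ne0$ has $\|Ku'_v\|^2/\|u'_v\|^2\ge\|K(I-\Pi_j)\|^2/(d-j)$. Adding it multiplies $\|K(I-\Pi_j)\|^2$ by at most $(d-j-1)/(d-j)$. After $t$ steps,
\begin{equation}\label{eq:greedy}
 \|K\Pi_t\|^2\ge\frac td\|K\|^2.
\end{equation}

Now take $T$ as in the statement. Because $T\succeq T^2$ and $I-T\succeq(I-T)^2$,
\begin{align*}
 \tr N-\tr((N-P)T)&=\tr(N(I-T))+\tr(PT)\\
 &\ge\tr(N(I-T)^2)+\tr(PT^2)\\
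 &=\tr N-2\tr(NT)+\tr(AT^2)\\
 &=\tr N-\|K\|^2+\|TA^{1/2}-K\|^2.
\end{align*}
The condition $Tg_v=0$ on $S$ says that $TA^{1/2}\Pi_t=0$. Thus $\|TA^{1/2}-K\|^2\ge\|K\Pi_t\|^2$. By \eqref{eq:greedy} and \eqref{eq:K}, the last line is at least $\tr N-(1-t/d)\|K\|^2\ge(t/d)\tr N$.
\end{proof}

\subsection{The loss of a split}
It remains to write the rounding loss in the form required by the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Let $J$ be the set of vertices with positive weighted degree $\deg_w(v)$, and omit edges of weight zero. Let $d'\le d$ be the rank of $C[J,J]$. If $d'=0$, then $F(x)=U$ and Lemma~\ref{lem:round} applies. Otherwise write $C_{uv}=\ip{g_u}{g_v}$ on $J$, with vectors $g_v$ spanning $\R^{d'}$. Define
\[
 N=\frac14\sum_{uv\in H}w_{uv}(g_u-g_v)(g_u-g_v)^\top,\qquad
 P=\frac14\sum_{uv\in H}w_{uv}(g_u+g_v)(g_u+g_v)^\top.
\]
Their sum $\frac12\sum_{v\in J}\deg_w(v)g_vg_v^\top$ is positive definite. By \eqref{eq:frechet},
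\[
 \tr N=\frac14\sum_{uv\in H}w_{uv}\bigl(x_u+x_v-2Y_{uv}-(x_u-x_v)^2\bigr)\le\frac U4.
\]

Apply Lemma~\ref{lem:select} in dimension $d'$ with $t'=\min(t,d')$, noting that $t'/d'\ge t/d$. Let $\xi$ be a split that is integral on the resulting set $S$. The matrix $C'=Y-\E\xi\xi^\top$ satisfies $0\preceq C'\preceq C$. Hence $C'_{uv}=g_u^\top Tg_v$ on $J$ for some $0\preceq T\preceq I$. For $v\in S$ we have $C'_{vv}=0$, so $Tg_v=0$. Therefore
\[
 U-\E F(\xi)=-\sum_{uv\in H}w_{uv}C'_{uv}=\tr((N-P)T)\le\left(1-\frac td\right)\frac U4.
\]
Lemma~\ref{lem:round} gives $\OPT\ge\E F(\xi)$.
\end{proof}

\section{The Lasserre theorem}\label{sec:las}
A Lasserre point can be reweighted along an arbitrary direction. We use a Gaussian direction and show that the resulting split separates the endpoints of the edges.

\begin{theorem}\label{thm:las}
Let $(x,Y)\in\cL_t(M)$ have covariance rank $d$. Then
\[
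 \OPT\ge\left(\frac34+\frac{h_t^2}{4(d+1+2h_t^2)}\right)U.
\]
\end{theorem}

Fix such a point and its functional $\pE$. Write $h=h_t$ and
\[
 q_{uv}=\pE(X_u-X_v)^2=x_u+x_v-2Y_{uv},\qquad D=\sum_{uv\in H}w_{uv}q_{uv}^2.
\]

\subsection{Two sources of gain}
When $D$ is small, the vector $x$ is already good. When $D$ is large, we will use a split.

\begin{lemma}\label{lem:edges}
For every split $\xi$,
\[
 4F(x)-3U\ge U-D,\qquad 4\,\E F(\xi)-3U\ge\sum_{uv\in H}w_{uv}\E(\xi_u-\xi_v)^2.
\]
\end{lemma}
\begin{proof}
Fix an edge and put $q=q_{uv}$, $y=Y_{uv}$. Then $x_u+x_v=q+2y$, and the edge contributes $q+y$ to $U$ per unit weight. We use the identity
\[
 4(a+b-ab)=4(a+b)-(a+b)^2+(a-b)^2.
\]
The contribution to $4F(x)-3U$ is at least
\[
 4(q+2y)-(q+2y)^2-3(q+y)=(q+y)-q^2+4y(1-q-y).
\]
The last term is nonnegative by \eqref{eq:frechet}. For a split, $\E(\xi_u+\xi_v)^2\le Y_{uu}+Y_{vv}+2y=q+4y$. The contribution to $4\,\E F(\xi)-3U$ is thus at least $y+\E(\xi_u-\xi_v)^2$.
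\end{proof}

\subsection{The Hermite kernel}
The following squared polynomial moves the mean of a Gaussian to $h$ without changing its variance.

\begin{lemma}\label{lem:hermite}
There is a polynomial $\varphi$ of degree $t$ such that a standard Gaussian $\gamma$ satisfies
\[
 \E\varphi(\gamma)^2=1,\qquad \E[\gamma\varphi(\gamma)^2]=h,\qquad \E[\gamma^2\varphi(\gamma)^2]=h^2+1.
\]
\end{lemma}
\begin{proof}
Let $\psi=\He_{t+1}/\sqrt{(t+1)!}$. It has $\E\psi(\gamma)^2=1$ and is orthogonal to all polynomials of degree at most $t$. Put $\varphi(s)=\psi(s)/(s-h)$. Then $\E[(\gamma-h)\varphi^2]=\E[\varphi\psi]=0$ and $\E[(\gamma-h)^2\varphi^2]=1$. Gaussian integration by parts gives
\[
 1=\E[\gamma(\gamma-h)\varphi^2]=\E[\varphi^2+2\varphi'\psi]=\E\varphi^2.
\]
The other two identities follow by expansion.
\end{proof}

The covariance rank enters only in the next lemma. It bounds the dimension of the part of the Gaussian direction that is correlated with the split.

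\begin{lemma}\label{lem:gauss}
Some split satisfies
\[
 \sum_{uv\in H}w_{uv}\E(\xi_u-\xi_v)^2\ge\frac{h^2}{d+1+h^2}\,D.
\]
\end{lemma}
\begin{proof}
If $D=0$, take $\xi=x$. Otherwise let $H'$ be the set of edges with $w_{uv}q_{uv}>0$, and let $J$ be their endpoints. For $v\in J$ put
\[
 a_v=\frac1{2D}\sum_{u:uv\in H'}w_{uv}q_{uv}^2,\qquad \zeta_v=\sqrt{a_v}\,(2X_v-1).
\]
Since $\sum_va_v=1$, the vector $\zeta\in\R^J$ has norm one for every $X\in\{0,1\}^V$. The matrix $\Sigma=\pE\zeta\zeta^\top$ has trace one. It is a diagonal scaling of a principal submatrix of $4C+(2x-\one)(2x-\one)^\top$, so its rank is at most $d+1$. Let $\Pi$ be the orthogonal projection onto its range.

Let $g$ be standard Gaussian in $\R^J$, and put $p_g=\varphi(\ip g\zeta)$. For fixed $X$, decompose $g$ along $\zeta$ and its orthogonal complement. Lemma~\ref{lem:hermite} gives
\begin{equation}\label{eq:kernel}
 \E_gp_g^2=1,\qquad \E_g[p_g^2g]=h\zeta,\qquad \E_g[p_g^2gg^\top]=I+h^2\zeta\zeta^\top.
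\end{equation}
Let $\xi=\xi(g)$ be the split from Lemma~\ref{lem:reweight}. From here on, $\E$ refers to the reweighted law of $g$. The last two identities in \eqref{eq:kernel} and linearity of $\pE$ give, for $uv\in H'$,
\[
 \E\|\Pi g\|^2=\tr\Pi+h^2\tr\Sigma\le d+1+h^2,\qquad
 \E[(\xi_u-\xi_v)g]=h\,\pE[(X_u-X_v)\zeta].
\]
The last vector lies in the range of $\Sigma$, because $X_u-X_v$ is a linear combination of $\zeta_u$ and $\zeta_v$. So $g$ may be replaced by $\Pi g$ in that identity. Setting $\eta_v=(\Pi g)_v/(2\sqrt{a_v})$, we obtain
\[
 \E[(\xi_u-\xi_v)(\eta_u-\eta_v)]=h\,\pE(X_u-X_v)^2=hq_{uv}.
\]
Also,
\[
 \sum_{uv\in H'}w_{uv}q_{uv}^2(\eta_u-\eta_v)^2\le4D\sum_{v\in J}a_v\eta_v^2=D\|\Pi g\|^2.
\]
Cauchy--Schwarz now yields
\[
 (hD)^2=\Bigl(\sum_{uv\in H'}w_{uv}q_{uv}\E[(\xi_u-\xi_v)(\eta_u-\eta_v)]\Bigr)^2
 \le D(d+1+h^2)\sum_{uv\in H}w_{uv}\E(\xi_u-\xi_v)^2.\qedhere
\]
\end{proof}

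\begin{proof}[Proof of Theorem~\ref{thm:las}]
Put $\Delta=4\OPT-3U$ and $c=h^2/(d+1+h^2)$. Lemmas~\ref{lem:round}, \ref{lem:edges} and~\ref{lem:gauss} give $\Delta\ge U-D$ and $\Delta\ge cD$. Hence $(1+c)\Delta\ge cU$. Finally, $c/(1+c)=h^2/(d+1+2h^2)$.
\end{proof}

\section{A matroid that simulates a Euclidean ball}\label{sec:ball}
This section does not involve the coverage objective. We replace each coordinate by a class of weighted elements. Every point of a given ball that lies in the unit cube will be feasible with constant marginals on each class. Yet no independent set will have class weights appreciably outside the ball.

The matroid will be a \emph{gammoid}: a set is independent when its elements can simultaneously send one unit of flow each to the sink of a fixed network with integer capacities. Gammoids are representable over $\mathbb Q$~\cite{Oxl11}. They are closed under truncation, as one sees by adding a final arc of bounded capacity.

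\begin{theorem}[Euclidean-ball matroid]\label{thm:ball}
Let $m,k$ be positive integers and let $R,\varepsilon>0$. There is a gammoid on disjoint classes $V_1,\dots,V_m$ of a common size at least $k$, with positive rational element weights $\omega$ satisfying $\omega(V_j)=1$, that has the following properties.
\begin{enumerate}
\item[(a)] Every set of at most $k$ elements is independent.
\item[(b)] If $z\in[0,1]^m$ and $\|z\|^2\le R$, the vector equal to $z_j$ on $V_j$ lies in the independent-set polytope.
\item[(c)] Every independent set $I$ satisfies $\sum_j\omega(I\cap V_j)^2\le R+\varepsilon$.
\end{enumerate}
\end{theorem}

\subsection{The defining submodular function}
We use a theorem of Edmonds~\cite{Edm70}. Let $\kappa:2^V\to\mathbb Z$ be nondecreasing and submodular, with $\kappa(\varnothing)=0$. Then the sets $I$ with $|I\cap A|\le\kappa(A)$ for all $A$ are the independent sets of a matroid. Its independent-set polytope is
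\[
 \Bigl\{z\in[0,1]^V:\sum_{v\in A}z_v\le\kappa(A)\text{ for all }A\subseteq V\Bigr\}.
\]

Choose integers $L$ and $Q$ with
\[
 \Lambda:=\sum_{a=1}^L\frac1a\ge\frac{8m+1}{\varepsilon},\qquad Q\ge\max\{(m+1)L^2,\ k,\ k/R\}.
\]
Each class has $Q$ elements at each height $a=1,\dots,L$. An element of height $a$ has weight $1/(aQ\Lambda)$. Let $s_j(A)$ be the greatest height in $A\cap V_j$, or zero if this set is empty. Put $c_y=\lceil Q/(4y)\rceil$. Define $\kappa(\varnothing)=0$ and
\begin{equation}\label{eq:kappa}
 \kappa(A)=\min_{y\in\{1,\dots,L\}}\Phi(y,s(A))\quad(A\ne\varnothing),\qquad
 \Phi(y,s)=\lceil QR\rceil y+c_y\sum_{j=1}^ms_j^2.
\end{equation}
Without the ceilings, the infimum over real $y>0$ would be $Q\sqrt R\,\|s\|$, a multiple of the support function of the ball. The ceilings add at most $L+mL^2\le Q$. Thus, for $1\le y\le L$ and $s\in\{0,\dots,L\}^m$,
\begin{equation}\label{eq:Phi}
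 Ry+\frac{\|s\|^2}{4y}\le\frac{\Phi(y,s)}Q\le Ry+\frac{\|s\|^2}{4y}+1.
\end{equation}

The auxiliary variable $y$ makes both submodularity and the network visible.

\begin{lemma}\label{lem:gammoid}
The function $\kappa$ is nondecreasing and submodular, and its matroid is a gammoid.
\end{lemma}
\begin{proof}
The function $\Phi$ is nondecreasing in $s$, so $\kappa$ is nondecreasing. If $y\le y'$ and $s_j\ge s'_j$, then $(c_y-c_{y'})(s_j^2-(s_j')^2)\ge0$. Applying this coordinatewise gives
\[
 \Phi(y,s)+\Phi(y',s')\ge\Phi(y\vee y',s\vee s')+\Phi(y\wedge y',s\wedge s'),
\]
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. For nonempty $A,B$, take minimizers $y,y'$ in \eqref{eq:kappa}. Since $s(A\cup B)=s(A)\vee s(B)$ and $s(A\cap B)\le s(A)\wedge s(B)$, the right side is at least $\kappa(A\cup B)+\kappa(A\cap B)$. This proves submodularity.

For the network, take nodes $(j,a)$, nodes $[1],\dots,[L]$, and a sink. An element of $V_j$ with height $a$ injects its unit at $(j,a)$. Add uncapacitated arcs $(j,a)\to(j,a-1)$ for $a\ge2$, $(j,1)\to[1]$, and $[y]\to[y-1]$ for $y\ge2$. The other arcs and their capacities are
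\[
\begin{array}{ll}
 [y]\to\text{sink}: & \lceil QR\rceil,\\
 (j,a)\to[y]\quad(y\ge2): & (2a-1)(c_{y-1}-c_y),\\
 (j,a)\to\text{sink}: & (2a-1)c_L.
\end{array}
\]
Consider a node set that avoids the sink, contains some $(j,a)$, and has finite outgoing capacity. It consists of the nodes $(j,a)$ with $a\le s_j$ and the nodes $[1],\dots,[y]$, for some $s$ and some $y\ge1$. Its outgoing capacity telescopes to $\Phi(y,s)$. By the max-flow min-cut theorem, $I$ can be routed exactly when $|I\cap A|\le\kappa(A)$ for all $A$.
\end{proof}

\subsection{The weighted image of an independent set}
To bound an independent set, we test it against one constraint at each scale $y$. Summing the constraints recovers the harmonic weights.

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
For nonempty $A$ we have $\kappa(A)\ge QR\ge k$. This gives (a).

For (b), let $A$ be nonempty and put $s=s(A)$. For every $y\in\{1,\dots,L\}$, the mass on $A$ is at most
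\[
 Q\sum_jz_js_j\le Q\sum_j\Bigl(yz_j^2+\frac{s_j^2}{4y}\Bigr)\le\Phi(y,s).
\]

For (c), put $z_j=\omega(I\cap V_j)\in[0,1]$. For $y=1,\dots,L$, let $A_y$ contain the elements of $V_j$ with height at most $2z_jy$, for every $j$. Independence and \eqref{eq:Phi} give $|I\cap A_y|/Q\le(R+\|z\|^2)y+1$. Divide by $y(y+1)$ and sum:
\begin{equation}\label{eq:sum}
 \frac1Q\sum_{y=1}^L\frac{|I\cap A_y|}{y(y+1)}\le(R+\|z\|^2)\Lambda+1.
\end{equation}

Take an element of $I\cap V_j$ with height $a$, so that $z_j>0$. Put $\tau=a/(2z_j)$. The element lies in $A_y$ for all $\lceil\tau\rceil\le y\le L$. Its contribution to the sum over $y$ is therefore at least
\[
 \frac1{\lceil\tau\rceil}-\frac1{L+1}\ \ge\ \frac1\tau-\frac1{\tau^2}-\frac1{L+1}\ \ge\ \frac{2z_j}a-\frac4{a^2}-\frac1{L+1}.
\]
This also holds when $\lceil\tau\rceil>L$, because the first expression is then nonpositive.

The sum of $1/a$ over $I\cap V_j$ is $Q\Lambda z_j$, and each height occurs at most $Q$ times. Hence class $j$ contributes at least $2\Lambda z_j^2-4\pi^2/6-1\ge2\Lambda z_j^2-8$ to the left side of \eqref{eq:sum}. We conclude that
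\[
 2\Lambda\|z\|^2-8m\le(R+\|z\|^2)\Lambda+1.
\]
Thus $\|z\|^2\le R+(8m+1)/\Lambda\le R+\varepsilon$.
\end{proof}

\section{Matching families of gammoids}\label{sec:gap}
The two families use the same kind of graph and witness. They differ in the matroid, which must contain the marginal vectors that the lift can produce.

For $t\le d$, let $\lambda_{t,d}$ be the largest eigenvalue of the symmetric tridiagonal matrix of order $t+1$ with zero diagonal and off-diagonal entries
\[
 b_j=\sqrt{j(d-j+1)/d},\qquad j=1,\dots,t.
\]
With entries $\sqrt j$ instead, the characteristic polynomial is $\He_{t+1}$, by the Hermite recurrence. The largest eigenvalue of a nonnegative matrix is monotone in its entries, so $1\le\lambda_{t,d}\le h_t$.

\begin{theorem}\label{thm:gap}
Let $1\le t\le d$ and $\varepsilon>0$.
\begin{enumerate}
\item[(i)] Some instance has a point of $\cR_t(M)$ with $U=d$, while $\OPT=(3d+t)/4$.
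\item[(ii)] Some instance has a point of $\cL_t(M)$ with $U=d$, while $\OPT\le(3d+\lambda_{t,d}^2)/4+\varepsilon$.
\end{enumerate}
In both cases the point has covariance rank $d$ and is optimal for its lift. The matroid is a gammoid, and the graph consists of $d$ disjoint complete bipartite graphs with rational weights.
\end{theorem}

\subsection{The graph and the witness}
Take $2d$ classes $V_i^+,V_i^-$ of equal size, for $i=1,\dots,d$. Let $\omega$ be element weights summing to one on each class. Join every $u\in V_i^+$ to every $v\in V_i^-$ with weight $\omega_u\omega_v$.

For $I\subseteq V$, let $z\in[0,1]^{2d}$ list the class weights $z_i^\pm=\omega(I\cap V_i^\pm)$. Since $(1-z_i^+-z_i^-)^2\ge0$,
\begin{equation}\label{eq:cover}
 f(I)=\sum_{i=1}^d(z_i^++z_i^--z_i^+z_i^-)\le\frac{d+\|z\|^2}2.
\end{equation}

For $\delta\in[-1,1]^d$, let $X(\delta)\in[0,1]^V$ equal $(1\pm\delta_i)/2$ on $V_i^\pm$. Its coordinates sum to $|V|/2$. The squares of its $2d$ class values sum to $(d+\|\delta\|^2)/2$.

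The \emph{witness} is the pair of first and second moments of $X(\sigma)$, with $\sigma$ uniform in $\{-1,1\}^d$. Its covariance matrix is block diagonal with $d$ blocks of rank one. Every edge is covered for every $\sigma$, so $U=d$. This is the total edge weight, and by \eqref{eq:frechet} no feasible point has larger value. The witness comes from an actual distribution on $\{0,1\}^V$. Only the constraints involving the matroid need to be checked.

\subsection{The conditioning example}
Conditioning on $t$ elements fixes at most $t$ signs. A shared allowance for $t$ full classes is enough.

\begin{proof}[Proof of Theorem~\ref{thm:gap}(i)]
Fix an integer $b\ge1$. Give each class $2b$ elements of equal weight. Declare $I$ independent when
\begin{equation}\label{eq:budget}
 |I|\le2bd,\qquad \sum_{i,\pm}\max\{0,\,|I\cap V_i^\pm|-b\}\le tb.
\end{equation}
This is a truncated gammoid: each class has a private route of capacity $b$, and all classes share a route of capacity $tb$. Its rank is $2bd$. For $b=t=1$ it is the matroid of~\cite{Rez26a}.

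Let $|S|\le t$, and let $\xi$ be the conditional mean of $X(\sigma)$ given its coordinates in $S$. Then $\xi=X(\delta)$, where $\delta\in\{-1,0,1\}^d$ has at most $t$ nonzero entries. This vector is an average of bases: take all of each class with value one, and a random half of each class with value $1/2$. Jensen's inequality gives $\E\xi\xi^\top\preceq Y$. Thus the witness lies in $\cR_t(M)$.

For a basis, the deviations $z_i^\pm-1/2$ sum to zero. By \eqref{eq:budget}, their positive parts sum to at most $t/2$, so their absolute values sum to at most $t$. Each absolute value is at most $1/2$. Hence $\|z\|^2\le(d+t)/2$, and \eqref{eq:cover} gives $\OPT\le(3d+t)/4$. Theorem~\ref{thm:cond} gives equality.
\end{proof}

\subsection{The Lasserre example}
Reweighting can bias all $d$ signs at once, but the vector of biases stays in a ball. The estimate for a single degree below is a form of Yang's bound for pairing operators~\cite{Yan62}. We include a proof.

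\begin{lemma}\label{lem:bias}
If $p$ has degree at most $t\le d$ on $\{-1,1\}^d$ and $\E p(\sigma)^2=1$, then $\|\E[p(\sigma)^2\sigma]\|\le\lambda_{t,d}$.
\end{lemma}
\begin{proof}
Write $p=\sum_S\hat p(S)\prod_{i\in S}\sigma_i$ and $\nu_j=(\sum_{|S|=j}\hat p(S)^2)^{1/2}$. Fix a unit vector $\theta$, and put $G(S)=\sum_{i\in S}\theta_i\hat p(S\setminus\{i\})$. Then
\[
 \E[p^2\ip\theta\sigma]=2\sum_{j=1}^t\sum_{|S|=j}\hat p(S)G(S).
\]
Let $\Theta(S)=\sum_{i\in S}\theta_i^2$. For $|S|=j$, Cauchy--Schwarz bounds $G(S)^2$ both by $j\sum_{i\in S}\theta_i^2\hat p(S\setminus\{i\})^2$ and by $\Theta(S)\sum_{i\in S}\hat p(S\setminus\{i\})^2$. Summing over $S$ gives
\begin{align*}
 \sum_{|S|=j}G(S)^2&\le\sum_{|S'|=j-1}\hat p(S')^2\,j\bigl(1-\Theta(S')\bigr),\\
 \sum_{|S|=j}G(S)^2&\le\sum_{|S'|=j-1}\hat p(S')^2\bigl(1+(d-j)\Theta(S')\bigr).
\end{align*}
Average these with weights $(d-j)/d$ and $j/d$. The terms in $\Theta$ cancel, leaving $b_j^2\nu_{j-1}^2$. Therefore $\E[p^2\ip\theta\sigma]\le2\sum_jb_j\nu_{j-1}\nu_j\le\lambda_{t,d}$, because $\sum_j\nu_j^2=1$.
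\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(ii)]
Apply Theorem~\ref{thm:ball} with $m=2d$, $R=(d+\lambda_{t,d}^2)/2$, and any $k$. Call the resulting matroid $M_0$, and use its classes and weights to define the graph. Let $M$ be the truncation of $M_0$ to sets of size at most $r=|V|/2$.

Suppose $\delta\in[-1,1]^d$ and $\|\delta\|\le\lambda_{t,d}$. By property (b), $X(\delta)$ lies in the independent-set polytope of $M_0$. Its coordinates sum to $r$. Thus $M$ has rank $r$ and $X(\delta)\in B(M)$.

Let $\pE$ be expectation at $X=X(\sigma)$. It is nonnegative on all squares. A polynomial $p$ of degree at most $t$ in $X$ has degree at most $t$ in $\sigma$. If $\pE p^2=0$, then $\pE[p^2\ell]=0$ for every $\ell$. Otherwise scale so that $\pE p^2=1$, and put $\delta=\E[p^2\sigma]\in[-1,1]^d$. By Lemma~\ref{lem:bias}, $X(\delta)\in B(M)$. Every affine $\ell$ that is nonnegative on $B(M)$ then satisfies
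\[
 \pE[p^2\ell]=\ell(X(\delta))\ge0.
\]
So the witness lies in $\cL_t(M)$. Property (c) and \eqref{eq:cover} give
\[
 \OPT\le\frac{d+R+\varepsilon}2\le\frac{3d+\lambda_{t,d}^2}4+\varepsilon.\qedhere
\]
\end{proof}

\begin{remark}[Why a shared allowance is not enough]
At level one, $p=(1+\ip\theta\sigma)/\sqrt2$ produces the bias $\delta=\theta$ for any unit vector $\theta$. To accommodate $\theta_i=1/\sqrt d$, the allowance in \eqref{eq:budget} would have to be at least $b\sqrt d$. A basis could spend it on $\lfloor\sqrt d\rfloor$ full classes and reach value $(3d+\lfloor\sqrt d\rfloor)/4$. The ball matroid holds the value to $(3d+1)/4+\varepsilon$.
\end{remark}

The guarantees and the examples together give the two tradeoffs.

\begin{corollary}\label{cor:main}
Equations \eqref{eq:alpha} and \eqref{eq:beta} hold for $1\le t\le d$, and $\beta_1(d)=3/4+1/(4d)$. If $d\to\infty$ and $t=o(d)$, then
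\[
 \beta_t(d)=\frac34+(1-o(1))\frac{h_t^2}{4d}.
\]
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:cond}, \ref{thm:las} and~\ref{thm:gap}, and let $\varepsilon$ tend to zero. For $t=1$, use $h_1=1$ and $\cL_1(M)\subseteq\cR_1(M)$. The last statement follows from $h_t^2\le4t$.
\end{proof}

\section{Pair-exclusion cuts and other local inequalities}\label{sec:cuts}
A \emph{pair-exclusion inequality}~\cite{Rez26a} has the form $\sum_iY_{u_iv_i}\le1$, where the pairs $\{u_i,v_i\}$ are distinct and the union of any two is dependent. Call a linear inequality in $(x,Y)$ \emph{$k$-local} if it holds at $(\one_B,\one_B\one_B^\top)$ for every basis $B$ and its variables involve at most $k$ elements. Enlarging the classes leaves the covariance rank unchanged and makes both kinds of inequality ineffective.

\begin{theorem}\label{thm:cuts}
Fix $k\ge4$. The instances in Theorem~\ref{thm:gap} can be chosen so that the witness satisfies every pair-exclusion inequality and every $k$-local inequality. Hence Corollary~\ref{cor:main} also holds for the lifts strengthened by all these inequalities.
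\end{theorem}
\begin{proof}
We first arrange that every set $S$ of at most $k$ elements is independent and has a spanning complement. In part (i), take $b\ge k$. In part (ii), choose $\gamma\in(1/2,1]$ with $2d\gamma^2\le R$, which is possible because $R>d/2$. Property (b) shows that $M_0$ has rank at least $\gamma|V|$. Apply Theorem~\ref{thm:ball} with an integer at least $k/(\gamma-1/2)$ in place of $k$. Then $r\ge k$ and $M_0$ has rank at least $r+k$. So $S$ is independent in $M$, and $V\setminus S$ spans $M$.

Every $A\subseteq S$ now extends to a basis using only elements of $V\setminus S$. Thus every zero-one pattern on $S$ occurs in a basis. A $k$-local inequality therefore holds at every point of $\{0,1\}^V$, and by averaging it holds at the witness.

Every set of at most four elements is independent. A pair-exclusion inequality thus has at most one term, and the witness satisfies it. Finally, adding constraints preserves the guarantees of Theorems~\ref{thm:cond} and~\ref{thm:las}.
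\end{proof}

In particular, the lift of~\cite{Rez26a} with all pair-exclusion inequalities has worst-case ratio exactly $3/4+1/(4d)$ at covariance rank $d$. Its worst-case ratio over all instances is $3/4$.

\section{Conclusion}
At covariance rank $d$, each conditioned element adds exactly $1/(4d)$ to the worst-case ratio, until the ratio reaches one. For the Lasserre lift with $t=o(d)$, the gain is asymptotic to $h_t^2/(4d)$. When $t$ also tends to infinity, this is four times the gain from conditioning on $t$ elements. Inequalities on boundedly many elements change neither conclusion.

Two questions remain. When $t$ is proportional to $d$, our bounds on $\beta_t(d)-3/4$ agree only up to a constant factor, and we do not know whether $\lambda_{t,d}^2/(4d)$ is the exact value. We also do not know whether the Hermite constant can be approached on ground sets of size polynomial in $d$.

\begin{thebibliography}{99}\small
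\bibitem{AS04} A.~Ageev and M.~Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.} 8, 2004.
\bibitem{CCPV11} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{HS23} C.-C.~Huang and F.~Sellier. Matroid-constrained vertex cover. \emph{Theoret. Comput. Sci.} 965, 2023.
\bibitem{Rez26a} N.~Rezazadeh. Covariance-rank rounding and a sharp integrality gap for a matroid edge-coverage moment lift. arXiv:2610.17512, 2026.
\bibitem{Sze75} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}, fourth edition. American Mathematical Society, 1975.
\bibitem{LS91} L.~Lov\'asz and A.~Schrijver. Cones of matrices and set-functions and 0--1 optimization. \emph{SIAM J. Optim.} 1, 1991.
\bibitem{SA90} H.~Sherali and W.~Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM J. Discrete Math.} 3, 1990.
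\bibitem{Las01} J.~B.~Lasserre. An explicit exact SDP relaxation for nonlinear 0--1 programs. \emph{IPCO}, 2001.
\bibitem{Lau03} M.~Laurent. A comparison of the Sherali--Adams, Lov\'asz--Schrijver, and Lasserre relaxations for 0--1 programming. \emph{Math. Oper. Res.} 28, 2003.
\bibitem{Rez26b} N.~Rezazadeh. Matroid-aware spectral certificates for multiplicative coverage approximation. arXiv:2610.17514, 2026.
\bibitem{BRS11} B.~Barak, P.~Raghavendra, and D.~Steurer. Rounding semidefinite programming hierarchies via global correlation. \emph{FOCS}, 2011.
\bibitem{GS11} V.~Guruswami and A.~K.~Sinop. Lasserre hierarchy, higher eigenvalues, and approximation schemes for quadratic integer programming with PSD objectives. arXiv:1104.4746, 2011.
\bibitem{BKS14} B.~Barak, J.~Kelner, and D.~Steurer. Rounding sum-of-squares relaxations. \emph{STOC}, 2014. arXiv:1312.6652.
\bibitem{BKS17} B.~Barak, P.~Kothari, and D.~Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. \emph{STOC}, 2017. arXiv:1701.06321.
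\bibitem{FF21} K.~Fang and H.~Fawzi. The sum-of-squares hierarchy on the sphere, and applications in quantum information theory. \emph{Math. Program.} 190, 2021. arXiv:1908.05155.
\bibitem{SL23} L.~Slot and M.~Laurent. Sum-of-squares hierarchies for binary polynomial optimization. \emph{Math. Program.} 197, 2023. arXiv:2011.04027.
\bibitem{Oxl11} J.~Oxley. \emph{Matroid Theory}, second edition. Oxford University Press, 2011.
\bibitem{Edm70} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970.
\bibitem{Yan62} C.~N.~Yang. Concept of off-diagonal long-range order and the quantum phases of liquid He and of superconductors. \emph{Rev. Mod. Phys.} 34, 1962.
\end{thebibliography}
\end{document}
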